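# Choosing the Number of Folds from the Data: Oracle Inequalities and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best number of folds in $k$-fold cross-validation (CV) depends on the stability of the algorithm and on the covariance between folds. A user knows neither. We determine how well $k$ can be chosen from the data, for an arbitrary symmetric algorithm with bounded loss, when the goal is to estimate the risk of the hypothesis trained on all $n$ points. We prove:

1. One black-box selection rule satisfies an oracle inequality for every algorithm and distribution. If the loss variance is $O(1/n)$ and the learning curve is monotone, its mean-squared error (MSE) is
$$O(\log^2 n)\cdot\big(\min_k \mathrm{MSE}^{(k)}+1/n\big).$$
Here $k$ ranges over a geometric grid up to $\sqrt n/\log n$, or up to $n$ if $\sqrt n$ additional points are available.

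2. In general, adaptation has a polynomial price. Suppose an unknown candidate $k\le K\le\sqrt n$ has stability and covariance terms at most $\varepsilon$, and the loss variance is at most $v$, where $1/n\le\varepsilon\le\min\{v,K/n\}$. Then the minimax MSE over all estimators is
$$\widetilde\Theta\big(\min\{v,\sqrt{\varepsilon K/n}\}\big).$$
Our rule attains it without knowing $\varepsilon$ or $v$.

3. The threshold of $\sqrt n$ folds is sharp up to logarithmic factors. Beyond it, every estimator loses a polynomial factor against the best $k$, even for empirical risk minimizers.

## 1. Introduction

Anyone who runs $k$-fold cross-validation must first decide on $k$. The survey [AC10] lists this choice as open, and [AS17] asks for an efficient mechanism that makes it.

Nachum, Urbanke and Weinberger [NUW25] showed why no fixed recommendation can work. For the majority algorithm, the covariance between folds makes the MSE grow like $\sqrt k/n$. For a learner of linear functions, too few folds can cause a constant error. They also introduced the minimax risk $\min_k\max_{\mathcal D}\mathrm{MSE}^{(k)}$, in which $k$ is fixed before the data arrive.

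In this work the data choose $k$. The benchmark is an oracle that knows the algorithm and the distribution.

### 1.1. Setup and Notation

Let $S^n=(Z_1,\dots,Z_n)\sim\mathcal D^n$ take values in $\mathcal Z^n$, with $n\ge8$. A hypothesis $h$ has loss $\ell(h,z)\in[0,1]$ and risk $L(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$. The algorithm $\mathcal A$ is measurable and invariant under permutations of its input. It may be randomized, in which case each run uses an independent seed. We write
$$L=L(\mathcal A(S^n)),\qquad \bar L_t=\mathbb E\,L(\mathcal A(S^t)),\qquad \sigma_t^2=\operatorname{Var}L(\mathcal A(S^t)),$$
and call $\sigma_t^2$ the *loss variance*.

For $k\mid n$, split the sample into folds $S_1,\dots,S_k$ of size $m=n/k$. Let $\widehat L_i^{(k)}$ be the average loss of $\mathcal A(S_{-i})$ on $S_i$, and let $L_i^{(k)}$ be its risk. Put
$$\widehat L^{(k)}=\frac1k\sum_i\widehat L_i^{(k)},\qquad \tilde L^{(k)}=\frac1k\sum_iL_i^{(k)},\qquad \mathrm{MSE}^{(k)}=\mathbb E(\widehat L^{(k)}-L)^2 .$$

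The *candidates* form a nonempty set $\mathcal K$ of divisors $k\ge2$ of $n$. We allow $0\le s<n$ further i.i.d. *spare points*, the main case being $s=0$. An *estimator* $\hat\theta$ is any randomized function of the $n+s$ points.

Logarithms are natural, and $C,c>0$ are universal constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$. ERM stands for empirical risk minimizer.

### 1.2. Background and Motivation

Suppose that CV with few folds and CV with many folds disagree. The first estimate may be biased because its training sets are small. The second may be noisy because its folds are correlated. Choosing $k$ means deciding between these explanations.

The only noise bound valid for all algorithms is of the hold-out order $k/n$, which the square-wave algorithms of [NUW25] attain. A rule based on this bound discards the main benefit of CV. For example, let the squared bias be $1/k^2$ and the noise $1/n$, as in high-dimensional regression [ZRM26]. Balancing $1/k^2$ against $k/n$ gives $n^{-2/3}$, whereas the best $k$ gives $1/n$.

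> **Question 1.** Can one rule choose $k$ nearly as well as an oracle that knows both the stability and the fold covariance?

The MSE characterization in [NUW25] is informative when the loss variance is low. Yet CV with a well-chosen $k$ can also track a risk that fluctuates strongly from sample to sample.

> **Question 2.** What does it cost not to know $k$ when the loss variance is large?

Finally, small folds leave few points with which an estimate can be checked.

> **Question 3.** Up to how many folds is adaptation possible?

### 1.3. Our Contributions

**Question 1.** Section 4.1 constructs a rule $\hat k$ that uses polynomially many calls to $\mathcal A$. Theorem 4.5 shows that, for every algorithm and distribution,
$$\mathbb E(\widehat L^{(\hat k)}-L)^2\le C(|\mathcal K|+\log^2n)\min_{k\in\mathcal K}\Big[V_k+B_k+\min\Big\{\sigma_n^2,\sqrt{\tfrac{kB_k}{n}}\Big\}+\Big(\tfrac{k\log n}{n}\Big)^2\Big].$$
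Here $V_k$ and $B_k$ are the covariance and stability terms of Section 2. The other two terms are the price of adaptation.

**Question 2.** Section 4.3 shows that the third term is necessary up to logarithmic factors, for every estimator. With unrestricted loss variance, the optimal rate is the *geometric mean of the oracle's error and the hold-out error*. Thus an oracle error of $1/n$ can be turned into $\sqrt k/n$, and in general into nothing better.

**Question 3.** Section 4.4 shows that the fourth term is necessary too. This places the limit of adaptation at about $\sqrt n$ folds. About $\sqrt n$ spare points are necessary and sufficient to include leave-one-out CV.

## 2. Preliminaries on Stability and Covariance

**Definition 2.1 (Validation Noise).** Let $V_k=\mathbb E(\widehat L^{(k)}-\tilde L^{(k)})^2$. Equivalently,
$$V_k=\frac1k\operatorname{Var}\big(\widehat L_1^{(k)}-L_1^{(k)}\big)+\frac{k-1}k\operatorname{Cov}\big(\widehat L_1^{(k)}-L_1^{(k)},\ \widehat L_2^{(k)}-L_2^{(k)}\big).$$

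The fold covariance enters exactly. For majority with fair labels, $V_k=\mathrm{MSE}^{(k)}$, so $V_k$ is tight on the benchmark proposed in [NUW25].

**Definition 2.2 (Stability Envelope).** For $k\in\mathcal K$, let
$$\beta_k=\mathbb E(L_1^{(k)}-L)^2,\qquad B_k=\max_{k'\in\mathcal K,\ k'\ge k}\beta_{k'},\qquad \mathcal E_k=V_k+B_k .$$

The maximum prevents the oracle from profiting when a learning curve leaves a value and later returns to it. Theorem 4.9(C) shows that it cannot be omitted.

**Lemma 2.3.** We have $\mathrm{MSE}^{(k)}\le2\mathcal E_k$ and $\mathcal E_k\le2\,\mathrm{MSE}^{(k)}+3B_k$.

*Proof.* By Jensen's inequality, the squared loss stability $\mathbb E(\tilde L^{(k)}-L)^2$ of [NUW25] is at most $\beta_k$. Both claims follow from $(x+y)^2\le2x^2+2y^2$. ∎

## 3. Prior Work

The closest works are [NUW25] and its sequel [NUW26], which study the same MSE for a fixed $k$. Earlier guarantees compare CV with the hold-out [BKL99] or the training error [KR99], or assume a form of stability [Kum+13, Bay+20]. The sharp worst-case inflation of the validation noise was recently found in [Du+26, Pin26].

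Recommendations for $k$ exist for density estimation [AL16] and high-dimensional regularized ERM [ZRM26]. The proposal of [XHF17] minimizes a Rademacher upper bound. We know of no earlier rule that adapts to the actual fold covariance of an arbitrary algorithm.

Several results warn against estimating the unknown quantities directly. The variance of CV has no universal unbiased estimator [BG04], and black-box tests of stability or expected risk have little power when data are scarce [KB23, LB24]. Our rule estimates neither $V_k$ nor $B_k$.

We borrow several ideas. The comparison of candidates is Lepski's method [Lep90], in the interval form of [GN97]. The exponential inequality in Lemma 4.3 is of the type known in statistical physics from [Jar97, HS01]. Using fresh points one at a time goes back to progressive validation [BKL99]. Our lower bounds use the second-moment method for sparse mixtures [Ing97] and the constrained-risk reasoning of [BL96]. That a lucky hypothesis can win in every fold is also exploited in [Du+26].

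## 4. Results

### 4.1. The Selection Rule

The rule perturbs the sample and observes how quickly each CV estimate responds. To have fresh points for this purpose when $s=0$, we need a slightly more general splitting scheme.

**Definition 4.1 (Design).** A *design* on $n'$ points consists of sets $T_1,\dots,T_b\subset\{1,\dots,n'\}$ of a common size $t<n'$, each with a seed. It is chosen independently of the data and of the seed of $\mathcal A(S^n)$. For $\mathbf z\in\mathcal Z^{n'}$, let $h_i(\mathbf z)$ be trained on the points indexed by $T_i$, using the $i$th seed. Put
$$\widehat R(\mathbf z)=\frac1b\sum_i\frac1{n'-t}\sum_{l\notin T_i}\ell(h_i(\mathbf z),z_l),\qquad R(\mathbf z)=\frac1b\sum_iL(h_i(\mathbf z)),\qquad N=\widehat R-R .$$
The $u=n+s-n'$ points that follow $S^{n'}$ are the *leftover points*.

**Definition 4.2 (Replacement Chain).** Start at $\mathbf Z_0=S^{n'}$. At step $j$, draw $i$ uniformly and then $l\notin T_i$ uniformly. With probability $\ell(h_i(\mathbf Z_{j-1}),z_l)$, overwrite the current $l$th point $z_l$ by the $j$th leftover point. Call the resulting state $\mathbf Z_j$.

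The rule can run $u$ steps. For the analysis, we continue the chain forever with further i.i.d. points. The next lemma says that the validation noise is exactly the amount by which the i.i.d. law fails to be stationary.

**Lemma 4.3.** Fix a design and let $\Sigma_J=\sum_{j=1}^JN(\mathbf Z_j)$. For every $f\ge0$,
$$\mathbb Ef(\mathbf Z_1)=\mathbb E\big[(1-N(\mathbf Z_0))f(\mathbf Z_0)\big],\qquad \mathbb E\big[e^{\Sigma_J}f(\mathbf Z_J)\big]\le\mathbb Ef(\mathbf Z_0).$$

*Proof.* Condition on $(i,l)$ and write $h=h_i(\mathbf Z_0)$. Staying put contributes $\mathbb E[(1-\ell(h,Z_l))f(\mathbf Z_0)]$. In the contribution of a replacement, exchange $Z_l$ with the fresh point $Z'$. This preserves $h$ and the joint law, so the contribution equals
$$\mathbb E[\ell(h,Z')f(\mathbf Z_0)]=\mathbb E[L(h)f(\mathbf Z_0)].$$
Averaging over $(i,l)$ proves the identity.

The inequality for $J=1$ follows from $(1-N)e^N\le1$. For larger $J$, apply the case $J-1$ to $\mathbf z\mapsto\mathbb E[e^{N(\mathbf Z_1)}f(\mathbf Z_1)\mid\mathbf Z_0=\mathbf z]$, and then the case $J=1$. ∎

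Define
$$\rho_k=\min\Big\{\frac{k\log n}n,\ \frac1{s+1}\Big\}\ \ge\frac1n .$$

**Lemma 4.4.** For every $k\in\mathcal K$ there is an explicit random design with $t=n-m$, $b\le n^2$ and $n-m/2\le n'\le n$ such that
$$\frac1{u+1}\le2\rho_k,\qquad \mathbb EN(\mathbf Z_0)^2\le9(V_k+\rho_k^2).$$

*Proof.* See Appendix A.1. ∎

Let $a=4\log n$. The rule has three steps.

1. For each $k\in\mathcal K$, run the chain of this design and compute the *lower limit*
$$\underline p_k=\max\Big\{0,\ \max_{1\le J\le u}\Big(\min_{1\le i\le J}\frac1i\sum_{j=1}^i\widehat R(\mathbf Z_j)-\frac aJ\Big)\Big\}.$$
If $u=0$, set $\underline p_k=0$. Repeat with the loss $1-\ell$ and the same algorithm, and subtract the result from $1$. This gives the *upper limit* $\overline p_k$.
2. Start from $\theta=0$. Go through $\mathcal K$ in increasing order, updating $\theta\leftarrow\min\{\overline p_k,\max\{\underline p_k,\theta\}\}$.
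3. Return a minimizer $\hat k$ of $|\widehat L^{(k)}-\theta|$ over $\mathcal K$.

The inner minimum in step 1 is what ties the limits to the original sample. Without it, the chain could report the risk of atypical samples that it reaches later.

### 4.2. An Oracle Inequality for Every Algorithm

**Theorem 4.5 (Oracle Inequality).** Let
$$\Psi_k=\mathcal E_k+\min\Big\{\sigma_n^2,\sqrt{B_k/m}\Big\}+\rho_k^2 .$$
For every algorithm and distribution,
$$\mathbb E(\widehat L^{(\hat k)}-L)^2\le C\,(|\mathcal K|+\log^2n)\,\min_{k\in\mathcal K}\Psi_k .$$

*Proof.* See Appendix A.3. ∎

The prefactor is $O(\log^2n)$ for a geometric grid, and $n^{o(1)}$ for the set of all divisors. Under low loss variance, the benchmark becomes the MSE itself.

**Corollary 4.6.** Suppose that $\sigma_n^2\le v$, that $\sigma^2_{n-n/k}\le v$ for all $k\in\mathcal K$, and that $|\bar L_{n-n/k}-\bar L_n|$ is nonincreasing in $k\in\mathcal K$. If $\max\mathcal K\le\sqrt n/\log n$ or $s\ge\sqrt n$, then
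$$\mathbb E(\widehat L^{(\hat k)}-L)^2\le C\,(|\mathcal K|+\log^2n)\Big(\min_{k\in\mathcal K}\mathrm{MSE}^{(k)}+v+\frac1n\Big).$$

*Proof.* Splitting each $\beta_{k'}$ into variance and squared mean gives
$$B_k\le4v+(\bar L_{n-m}-\bar L_n)^2\le4v+\mathrm{MSE}^{(k)}.$$
Also $\rho_k^2\le1/n$. Apply Lemma 2.3 and Theorem 4.5. ∎

To illustrate, take the two opposing examples of [NUW25]. Let $n$ be a large power of two, let $s=0$, and let $\mathcal K$ contain all divisors $k\ge2$.

- For *majority* with fair labels, the risk is constant and $\Psi_2=O(1/n)$.
- For *linear functions* on $\mathbb F_2^d$ with uniform inputs, take $d=\lfloor n-2\sqrt n\rfloor$ and $\sqrt n/2\le m\le\sqrt n$. By a union bound, a consistent learner misses the target on $n-m$ points with probability at most $2^{-\sqrt n}$. Hence $\Psi_k=\widetilde O(1/n)$.

The same rule therefore achieves $\widetilde O(1/n)$ on both. Every fixed $k$ has error $\Omega(n^{-3/4})$ on one of them. The rule also achieves $\widetilde O(1/n)$ whenever $V_k,\sigma_n^2=O(1/n)$ and $B_k=O(k^{-2}+n^{-1})$, which is the profile from Section 1.2.

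### 4.3. The Price of a Fluctuating Risk

The middle term of $\Psi_k$ can be polynomially larger than $\mathcal E_k$. We now show that it binds every estimator, including those that know the algorithm and do not use CV.

**Theorem 4.7.** Let $K/2,K\in\mathcal K$, $m=n/K$ and $1/n\le\gamma^2\le1/(s+1)$. There are a deterministic algorithm for binary classification with the $0$–$1$ loss and a finite family of distributions with the following properties.

**(A)** Each member has $\sigma_n^2\le\gamma^2$. For some $k\in\{K/2,K\}$, it also has $V_k\le1/(2n)$ and $B_k\le m\gamma^4/2$.

**(B)** Every estimator has $\mathbb E(\hat\theta-L)^2\ge c\gamma^2/\log^2n$ on some member.

*Proof.* See Appendix B. ∎

The construction combines two statistics antisymmetrically. Their contributions to the fold covariance cancel under one distribution. Under statistically close alternatives, the risk moves in a way that CV with $K$ folds misses.

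Define the *adaptive minimax risk*
$$\mathfrak R_{\rm ad}(\varepsilon,v)=\sup_{\mathcal A}\ \inf_{\hat\theta}\ \sup\Big\{\mathbb E(\hat\theta-L)^2:\ \mathcal D\text{ with }\min_{k\in\mathcal K}\mathcal E_k\le\varepsilon,\ \sigma_n^2\le v\Big\}.$$
The outer supremum ranges over all learning problems with loss in $[0,1]$. An oracle that is told the right $k$ has error at most $2\varepsilon$.

**Corollary 4.8.** Let $s=0$, $|\mathcal K|\le\log^2n$, $K=\max\mathcal K\le\sqrt n$ and $K/2\in\mathcal K$. For $1/n\le\varepsilon\le\min\{v,K/n\}$,
$$\mathfrak R_{\rm ad}(\varepsilon,v)=\widetilde\Theta\Big(\min\Big\{v,\sqrt{\varepsilon K/n}\Big\}\Big).$$
The estimator $\widehat L^{(\hat k)}$ attains this rate for all such $(\varepsilon,v)$ at once.

*Proof.* Put $\gamma^2=\min\{v,\sqrt{\varepsilon K/n}\}\in[\varepsilon,1]$. A candidate with $\mathcal E_k\le\varepsilon$ has $\Psi_k\le3\gamma^2\log^2n$, so Theorem 4.5 gives the upper bound. Since $(n/K)\gamma^4\le\varepsilon$, the family in Theorem 4.7 is admissible and gives the lower bound. ∎

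### 4.4. The Threshold at $\sqrt n$ Folds

It remains to justify the term $\rho_k^2$, the factor $\log^2n$, and the envelope. All examples below use binary classification with the $0$–$1$ loss.

**Theorem 4.9.** Let $4\mid n$, with $n$ sufficiently large, and write $\Phi=\min_{k\in\mathcal K}\mathcal E_k+\sigma_n^2$.

**(A) Small folds.** Let $\mathcal K=\{2,K\}$ with $K>2$, let $w=n/K+s$, and let $1\le\kappa\le c\sqrt{n/w}$. There is a finite class such that, for every ERM and every estimator, some distribution satisfies
$$\mathbb E(\hat\theta-L)^2\ge\max\Big\{\kappa\Phi,\ \frac c{\kappa w^2}\Big\}.$$

**(B) The logarithmic factor.** Let $\mathcal K=\{2,n\}$ and $s=\lfloor n^{1/4}\rfloor$. There is a finite class such that, for every ERM and every estimator, some distribution satisfies
$$\mathbb E(\hat\theta-L)^2\ge c\log^2n\cdot\min_k\Psi_k .$$

**(C) The envelope.** Let $\mathcal K=\{2,4\}$ and $s=0$. There is an algorithm such that, for every estimator, some distribution satisfies
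$$\mathbb E(\hat\theta-L)^2\ge c\sqrt n\,\Big(\min_k(V_k+\beta_k)+\sigma_n^2+\frac1n\Big).$$

*Proof.* See Appendix C. ∎

Since $\rho_K\le2\log n/w$, part (A) shows that an oracle inequality with a polylogarithmic prefactor needs the term $\rho_K^2$, up to logarithms.

For $w\le c\sqrt n$, taking $\kappa=c\sqrt n/w$ shows that every estimator loses a factor $\Omega(\sqrt n/w)$ against $\Phi+1/n$. Without spare points, this factor is $\Omega(K/\sqrt n)$. For leave-one-out CV with $s$ spare points, it is $\Omega(\sqrt n/(s+1))$. Together with Theorem 4.5, this answers Question 3.

## 5. Conclusion

Up to about $\sqrt n$ folds, one rule adapts to both the stability and the fold covariance of an arbitrary algorithm. The price is logarithmic when the loss variance is low. Otherwise the error can rise to the geometric mean of the oracle and hold-out errors, and no estimator avoids this.

Three questions remain. The logarithmic factors in Corollary 4.8 do not match. For $K\gg\sqrt n$ and $s=0$, we locate the best ratio to $\Phi+1/n$ only between $K/\sqrt n$ and $\widetilde O(K^2/n)$. Finally, the rule retrains far more often than ordinary CV, and we do not know how many training runs adaptation requires.

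## Appendix A. The Oracle Inequality

### A.1. Two Consequences of the Hoeffding Decomposition

Let $U_j$ be the U-statistic on $Z_1,\dots,Z_j$ of a bounded symmetric kernel of order $d\le j$. By [Hoe48],
$$\operatorname{Var}U_j=\sum_{i=1}^d\binom di^2\binom ji^{-1}\delta_i,$$
where the $\delta_i\ge0$ do not depend on $j$. Each map $j\mapsto\binom ji^{-1}$ is decreasing and log-convex. So $\operatorname{Var}U_j$ is nonincreasing and log-convex, and in particular convex.

For $j'\ge j$, the statistic $U_{j'}$ is the conditional mean of $U_j$ given the unordered sample $S^{j'}$. Hence $\mathbb E(U_j-U_{j'})^2=\operatorname{Var}U_j-\operatorname{Var}U_{j'}$.

*Proof of Lemma 4.4.* If $\rho_k=1/(s+1)$, use the $k$ folds themselves, with $n'=n$.

Otherwise $\rho_k=\log n/m<1$, so $m>2$. Let $u_0=\lfloor(m-1)/\log n\rfloor\le m/2$ and $n'=n-u_0$. Draw $b=n^2$ independent uniform subsets of size $t=n-m$, with independent seeds. Then $u+1\ge u_0+1\ge m/(2\log n)$, as required.

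Let $\nu(r)$ be the variance of the U-statistic on $t+r$ points with kernel
$$\phi(z_0,\dots,z_t)=\frac1{t+1}\sum_{i=0}^t\mathbb E_{\rm seed}\big[\ell(\mathcal A(z_{-i}),z_i)-L(\mathcal A(z_{-i}))\big].$$
The kernel has mean zero, and $\nu(1)\le1$. For $r=m$, the statistic is the conditional mean of $\widehat L^{(k)}-\tilde L^{(k)}$ given the unordered sample. Thus $\nu(m)\le V_k$.

With $\vartheta=u_0/(m-1)\le1/\log n$, log-convexity gives
$$\nu(m-u_0)\le\nu(1)^\vartheta\nu(m)^{1-\vartheta}\le(V_k+n^{-2})^{1-\vartheta}\le e^2(V_k+n^{-2}).$$
Given the data, $N(\mathbf Z_0)$ is an average of $b$ i.i.d. variables in $[-1,1]$ whose mean is this U-statistic on $n'$ points. Therefore
$$\mathbb EN(\mathbf Z_0)^2\le\nu(m-u_0)+n^{-2}\le9(V_k+\rho_k^2).\qquad∎$$

**Lemma A.1 (Smoothed Risk).** Fix $k$ and put $t=n-m$. Let $G_j$ be the U-statistic on $j$ points with the order-$t$ kernel $\mathbb E_{\rm seed}L(\mathcal A(\cdot))$. For $n-m/2\le j\le n$,
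$$\mathbb E(G_j(S^j)-L)^2\le\beta_k,\qquad \mathbb E\big(G_j(S^j)-G_j(\check S^j)\big)^2\le\frac{8\beta_k}m,$$
where $\check S^j$ is $S^j$ with one point replaced by an independent copy.

*Proof.* By symmetry and Jensen's inequality, the first bound holds for all $t\le j\le n$.

The risk $L$ is a function of the unordered sample and an independent seed, and $G_n$ is the conditional mean of $G_t$ given these. Hence $\mathbb E(G_t-G_n)^2\le\mathbb E(G_t-L)^2\le\beta_k$.

The numbers $d_i=\mathbb E(G_i-G_{i+1})^2$ are nonincreasing by convexity, and $\sum_{i=t}^{n-1}d_i\le\beta_k$. So $d_j\le\beta_k/(j-t)\le2\beta_k/m$. Both $G_j(S^j)$ and $G_j(\check S^j)$ lie at $L^2$ distance $\sqrt{d_j}$ from $G_{j+1}$ evaluated on all $j+1$ points. The triangle inequality finishes the proof. ∎

### A.2. Controlling the Replacement Chain

Fix a design. Let $\zeta=\inf\{j:\Sigma_j<-1\}$, which may be infinite. For a function $F\ge0$ of two states, put
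$$F^*=\sup_{1\le J\le\zeta}\frac1J\sum_{j=1}^JF(\mathbf Z_{j-1},\mathbf Z_j).$$
The chain is not stationary. Up to time $\zeta$, however, it obeys the maximal inequality of a stationary chain, with a larger constant.

**Lemma A.2.** We have $\mathbb E(F^*)^2\le4e\,\mathbb EF(\mathbf Z_0,\mathbf Z_1)^2$. If $F(\mathbf z,\mathbf z')=f(\mathbf z')$, this is at most $8e\,\mathbb Ef(\mathbf Z_0)^2$.

*Proof.* We use the Hopf–Dunford–Schwartz inequality [Kre85, §1.6]. If a positive linear operator $\mathsf T$ contracts both $L^1$ and $L^\infty$, then for $g\ge0$,
$$\Big\|\sup_{J\ge1}\frac1J\sum_{j<J}\mathsf T^jg\Big\|_2\le2\|g\|_2 .$$

Let $\omega=(\mathbf Z_0,\mathbf Z_1,\dots)$ and let $\omega^+=(\mathbf Z_1,\mathbf Z_2,\dots)$. Adjoin an independent standard exponential variable $y$, and define
$$\mathsf Tg(\omega,y)=\mathbf 1\{y+N(\mathbf Z_1)\ge0\}\ g\big(\omega^+,\,y+N(\mathbf Z_1)\big).$$
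For $g\ge0$, let $\bar g(\mathbf z)=\mathbb E[g(\omega,y)\mid\mathbf Z_0=\mathbf z]$. The Markov property, a translation of $y$, and Lemma 4.3 give
$$\mathbb E\,\mathsf Tg\le\mathbb E\big[e^{N(\mathbf Z_1)}\bar g(\mathbf Z_1)\big]\le\mathbb E\bar g(\mathbf Z_0)=\mathbb Eg .$$
Thus $\mathsf T$ respects null sets and contracts $L^1$. It is positive and also contracts $L^\infty$.

Take $g=F(\mathbf Z_0,\mathbf Z_1)$. On the event $\{y\ge1\}$, we have $\mathsf T^{j-1}g=F(\mathbf Z_{j-1},\mathbf Z_j)$ for every $j\le\zeta$. This event has probability $1/e$ and is independent of $\omega$, which proves the first claim. The second follows from Lemma 4.3 and $1-N\le2$. ∎

Now let $G:\mathcal Z^{n'}\to[0,1]$ be any reference function. Denote by $N^*$, $\Delta^*$ and $\Gamma^*$ the variables $F^*$ obtained from
$$F(\mathbf z,\mathbf z')=|N(\mathbf z')|,\qquad |R(\mathbf z')-G(\mathbf z')|,\qquad |G(\mathbf z')-G(\mathbf z)|,$$
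respectively. The next lemma is deterministic.

**Lemma A.3.** Let $\underline p$ be the lower limit of the design, and let $g_0=G(\mathbf Z_0)$.

**(A)** Always $g_0-\underline p\le\Delta^*+3\sqrt{a\Gamma^*}+3aN^*+2a/(u+1)$.

**(B)** If $\Sigma_J\le a$ for all $J\le u$, then $\underline p-g_0\le\Delta^*+3\sqrt{a\Gamma^*}$.

*Proof.* Write $A_i=\frac1i\sum_{j=1}^i\widehat R(\mathbf Z_j)$, and interpret division by zero as $\infty$. For $j\le\zeta$ we have $|G(\mathbf Z_j)-g_0|\le j\Gamma^*$. Hence
$$\Big|A_i-\frac{\Sigma_i}i-g_0\Big|\le\Delta^*+i\Gamma^*\qquad(1\le i\le\zeta).\tag{A.1}$$

(A) Let $J=\min\{u,\zeta,\lfloor\sqrt{a/\Gamma^*}\rfloor\}$. If $\zeta$ is finite, then $\zeta N^*\ge|\Sigma_\zeta|>1$. Therefore
$$\frac1{J+1}\le\frac1{u+1}+N^*+\sqrt{\Gamma^*/a}.$$
If $J=0$, the claim follows from $g_0-\underline p\le1\le2a/(J+1)$. Otherwise (A.1) gives
$$g_0-\underline p\le\Delta^*+J\Gamma^*+N^*+a/J.$$
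Now use $J\Gamma^*\le\sqrt{a\Gamma^*}$ and $a/J\le2a/(J+1)$.

(B) Let $\delta=\underline p-g_0-\Delta^*\le1$, and assume $\delta>0$. Then $\underline p>0$, so some $J\le u$ attains the maximum defining $\underline p$. Thus $A_i\ge\underline p+a/J$ for all $i\le J$.

Put $I=\min\{J,\lfloor\delta/(2\Gamma^*)\rfloor\}$. By (A.1),
$$\Sigma_i\ge i\Big(\frac\delta2+\frac aJ\Big)>0\qquad(1\le i\le\min\{I,\zeta\}).$$
It follows that $\zeta>I$ and $a\ge\Sigma_I\ge I(\delta/2+a/J)$. So $I<J$ and $I\le2a/\delta$. Consequently
$$\frac{\delta}{2\Gamma^*}<I+1\le\frac{2a}\delta+1,$$
which gives $\delta^2\le6a\Gamma^*$. ∎

Part (B) does not involve $N^*$. This is why a noisy candidate cannot mislead the rule.

### A.3. Proof of Theorem 4.5

Fix $k\in\mathcal K$ and write $q=|\mathcal K|$. The updates in step 2 give
$$\min\Big\{\underline p_k,\ \min_{k'\ge k}\overline p_{k'}\Big\}\le\theta\le\max\Big\{\overline p_k,\ \max_{k'\ge k}\underline p_{k'}\Big\}.\tag{A.2}$$

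**Step 1: A good event.** There are at most $2n$ chains, each run for at most $2n$ steps. By Lemma 4.3, $\mathbb P(\Sigma_J>a)\le n^{-4}$ for each chain and each $J$. So the condition of Lemma A.3(B) holds for all chains outside an event of probability $4n^{-2}\le4\rho_k^2$. On the exceptional event we use $|\theta-L|\le1$.

**Step 2: The reference function.** Every design belonging to some $k'\ge k$ has $n'\ge n-m/2$. We use one of two choices for all these designs.

- *Choice I:* $G\equiv\bar L_n$. Set $x=\sigma_n^2$ and $x'=0$.
- *Choice II:* $G=G_{n'}$ from Lemma A.1, for our fixed $k$. Set $x=B_k$ and $x'=B_k/m$.

For the chains with loss $1-\ell$, we use $1-G$.

In both cases $\mathbb E(G(\mathbf Z_0)-L)^2\le x$. Jensen's inequality gives $\mathbb E(R(\mathbf Z_0)-L)^2\le\beta_{k'}\le B_k$. Since replacement probabilities are at most one, $\mathbb E(G(\mathbf Z_1)-G(\mathbf Z_0))^2\le8x'$.

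Apply Lemma A.2 conditionally on the design and then average. Each chain with $k'\ge k$ satisfies
$$\mathbb E(\Delta^*)^2\le C(B_k+x),\qquad \mathbb E(\Gamma^*)^2\le Cx'.$$
By Lemma 4.4, the two chains of $k$ also satisfy $\mathbb E(N^*)^2\le C(V_k+\rho_k^2)$.

**Step 3: Combining the bounds.** In (A.2), apply Lemma A.3(A) to the first entry on each side and Lemma A.3(B) to the others. On the good event,
$$|\theta-L|\le\max_{\text{chains of }k'\ge k}\Big(|G(\mathbf Z_0)-L|+\Delta^*+3\sqrt{a\Gamma^*}\Big)+3a\max_{\text{chains of }k}N^*+4a\rho_k .$$
Square this inequality. Bound maxima of squares by sums, and use $\mathbb E\max\Gamma^*\le(\sum\mathbb E(\Gamma^*)^2)^{1/2}$. We obtain
$$\mathbb E(\theta-L)^2\le C\Big(q(B_k+x)+a\sqrt{qx'}+a^2(V_k+\rho_k^2)\Big).$$
Since $a\sqrt q\le a^2+q$, the better of the two choices gives $\mathbb E(\theta-L)^2\le C(q+a^2)\Psi_k$.

Finally, step 3 of the rule ensures $|\widehat L^{(\hat k)}-L|\le|\widehat L^{(k)}-L|+2|\theta-L|$. Lemma 2.3 completes the proof. ∎

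## Appendix B. Proof of Theorem 4.7

### B.1. Setup and Definitions

Let $\lambda=1+\gamma^2$ with $\gamma>0$. We keep $n,s,\gamma$ fixed and take an integer $M$ sufficiently large. All limits refer to $M\to\infty$.

An input is $x=(\xi,\xi',U)\in\{\pm1\}^M\times\{\pm1\}^M\times[0,1]$, and the label is always $0$. Under $\mathcal D_0$, all coordinates are independent and uniform. For each set $P\subset\{1,\dots,M\}$ of size $p=\lceil(M\lambda^{-n})^{1/2}\rceil$, let $\mathcal D_P$ be the same product law except that $\mathbb E\xi_r=\gamma$ for $r\in P$.

For a training sample $T$ of size $t\le n$, define $\Lambda_r(T)=\prod_{x\in T}(1+\gamma\xi_r(x))$ and
$$W_T=\frac1{\sqrt{M\lambda^t}}\sum_{r=1}^M(\Lambda_r(T)-1),\qquad H_T(x)=\frac1{\sqrt{M\lambda^t}}\sum_{r=1}^M\Lambda_r(T)\,\xi_r(x).$$
Define $\Lambda'_r,W'_T,H'_T$ in the same way from $\xi'$. Put $Q_T=\gamma\lambda^{(t-n)/2}W'_T$ and
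$$Y_T(x)=\begin{cases}W'_TH_T(x)-W_TH'_T(x),&t\ge n-m,\\ Q_T,&t<n-m.\end{cases}$$
The algorithm outputs the classifier
$$x\mapsto\mathbf 1\{U<\tfrac12+\alpha Y_T(x)\},\qquad \alpha=\frac1{C_1\log n},$$
where $C_1\ge10$ is a universal constant. It is symmetric and deterministic. By symmetry of the coordinates, $V_k$, $B_k$ and $\sigma_n^2$ are the same under all $\mathcal D_P$.

### B.2. Reduction to a Linear Loss

The loss is the sum of three parts: the *linear loss* $\frac12+\alpha Y_T(x)$, the error from clipping it to $[0,1]$, and the error from rounding with $U$.

The functions $Y_T$ ignore the $U$-coordinates. Given all sign coordinates, the $n$ rounding errors in a CV estimate are therefore independent and centered. They leave the risks unchanged and add at most $1/(4n)$ to $V_k$.

For clipping, let $x$ be fresh and let $X_1,\dots,X_4$ denote $W_T,W'_T,H_T(x),H'_T(x)$. Each is $M^{-1/2}$ times a sum of independent, uniformly bounded terms. The only nonzero means occur under $\mathcal D_P$:
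$$\mathbb EW_T=\frac{p(\lambda^t-1)}{\sqrt{M\lambda^t}},\qquad \mathbb EH_T(x)=\frac{p\gamma\lambda^t}{\sqrt{M\lambda^t}}.$$
Since $p/M\to0$, each $X_i$ converges in law, with all moments, to a normal variable with mean in $[0,1]$ and variance at most $1$.

The clipping error has absolute value $(\alpha|Y_T(x)|-\frac12)_+$, and $|Y_T(x)|\le1+\sum_iX_i^2$. It is thus at most
$$\alpha\sum_{i=1}^4\Big(X_i^2-\frac{C_1\log n-2}{8}\Big)_+ .$$
By the Gaussian tail bound, its $L^2$ norm is at most $\alpha n^{-3}$ when $C_1$ is a large constant and $M$ is large. So clipping changes each risk by at most $\alpha n^{-3}$ in $L^2$. It changes $\sqrt{V_k}$ and $\sqrt{B_k}$ by at most $2\alpha n^{-3}$.

### B.3. Proof of Part (A)

**Under $\mathcal D_0$, take $k=K$.** For $t\ge n-m$, the linear risk is exactly $1/2$. So $B_K$ and $\sigma_n^2$ vanish for the linear loss.

Let $W_i=W_{S_{-i}}$. Let $H_i$ and $Y_i$ be the averages of $H_{S_{-i}}$ and $Y_{S_{-i}}$ over fold $i$. The primed and unprimed variables are independent and identically distributed, so
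$$\mathbb EY_iY_j=2\big(\mathbb E[W_iW_j]\,\mathbb E[H_iH_j]-\mathbb E[W_iH_j]\,\mathbb E[W_jH_i]\big).$$
Summands with different $r$ are independent and centered. For a uniform sign $\xi$, we have $\mathbb E(1+\gamma\xi)^2=\lambda$ and $\mathbb E\,\xi(1+\gamma\xi)=\gamma$. Two different training sets share $n-2m$ points. For $i\ne j$, this gives
$$\mathbb E[W_iW_j]=\lambda^{-m}-\lambda^{m-n},\qquad \mathbb E[H_iH_j]=\gamma^2\lambda^{-m},\qquad \mathbb E[W_iH_j]=\gamma\lambda^{-m}.$$
Hence $\mathbb EY_iY_j\le0$. On the diagonal, $\mathbb EW_i^2\le1$, $\mathbb EH_i^2=1/m$ and $\mathbb EW_iH_i=0$. Thus the linear loss has $V_K\le2\alpha^2/n$.

**Under $\mathcal D_P$, take $k=K/2$.** On $n-2m$ training points, $Y_T$ does not depend on $x$. So the linear loss has $V_{K/2}=0$.

For $t\ge n-m$, we have $\mathbb E_xH'_T(x)=0$. By the law of large numbers,
$$\mathbb E_xH_T(x)=\frac{\gamma}{\sqrt{M\lambda^t}}\sum_{r\in P}\Lambda_r(T)\longrightarrow\gamma\lambda^{(t-n)/2}\quad\text{in }L^2 .$$
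This variable is independent of $W'_T$. At every training size, the linear risk is therefore $\frac12+\alpha Q_T+o(1)$ in $L^2$.

Now $Q_T=\gamma(M\lambda^n)^{-1/2}\sum_r(\Lambda'_r(T)-1)$. For $T\subset S=S^n$, it follows that
$$\mathbb E(Q_S-Q_T)^2=\gamma^2(1-\lambda^{t-n})\le(n-t)\gamma^4,\qquad \mathbb EQ_S^2=\gamma^2(1-\lambda^{-n})\in[\gamma^2/2,\gamma^2].$$
The last inclusion uses $n\gamma^2\ge1$. So the linear loss has $B_{K/2}\le2\alpha^2m\gamma^4+o(1)$ and $\sigma_n^2\le\alpha^2\gamma^2+o(1)$.

In both cases, add the errors from Section B.2. Since $\alpha\le1/10$ and $\gamma^2\ge1/n$, part (A) follows.

### B.4. Proof of Part (B)

Let $\bar{\mathbb P}$ be the uniform mixture of the laws $\mathcal D_P^{n+s}$, and let $\Pi$ be its density with respect to $\mathcal D_0^{n+s}$.

Convex functions of a sample sum have no larger mean without replacement than with replacement [Hoe63, Theorem 4]. For independent uniform sets $P,P'$, this gives
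$$\mathbb E_0\Pi^2=\mathbb E\lambda^{(n+s)|P\cap P'|}\le\Big(1+\frac pM\lambda^{n+s}\Big)^p\longrightarrow\exp(\lambda^s)\le e^e<16 .$$
By Cauchy–Schwarz,
$$1=(\mathbb E_0\Pi)^2\le\mathbb E_0\min\{1,\Pi\}\cdot\mathbb E_0(\Pi+\Pi^2).$$
So $\mathbb E_0\min\{1,\Pi\}\ge1/17$ for large $M$.

The density $\Pi$ depends only on the unprimed signs, and $Q_S$ only on the primed ones. Every estimator therefore satisfies
$$\mathbb E_0\big(\hat\theta-\tfrac12\big)^2+\bar{\mathbb E}\big(\hat\theta-\tfrac12-\alpha Q_S\big)^2\ge\frac{\alpha^2}2\,\mathbb E_0\big[\min\{1,\Pi\}\,Q_S^2\big]\ge\frac{\alpha^2\gamma^2}{68}.$$
Under $\mathcal D_0$ or some $\mathcal D_P$, the $L^2$ distance from $\hat\theta$ to the displayed target is thus at least $\alpha\gamma/12$. That target is within $2\alpha n^{-3}\le\alpha\gamma/24$ of $L$. Hence $\mathbb E(\hat\theta-L)^2\ge\alpha^2\gamma^2/576$. ∎

## Appendix C. Proof of Theorem 4.9

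### C.1. A Planted Hypothesis

Fix $\tau\in[1/n,1/2]$, $\eta\in(0,1/4]$ and $t\le n$. Put $w=n+s-t$ and $M=\lceil\eta(1-\tau)^{-t}\rceil$.

Inputs lie in $\{0,1\}^M$, labels are $0$, and the class consists of the functions $h_r(x)=x_r$. Under $\mathcal D_0$, the coordinates are i.i.d. $\mathrm{Ber}(\tau)$. For $1\le r\le M$, the law $\mathcal D_r$ is the same except that $x_r=0$.

Under $\mathcal D_0$, every hypothesis has risk $\tau$. Under $\mathcal D_r$, an ERM trained on at least $t$ points returns $h_r$, which has risk $0$, except with probability at most $(M-1)(1-\tau)^t\le\eta$.

**Lemma C.1.** Suppose $\mathcal A$ is an ERM over this class on samples of size $n$. Every estimator has MSE at least $\tau^2/16$ under some $\mathcal D_r$ with $r\ge1$, or at least $\eta e^{-2\tau w}\tau^2/32$ under $\mathcal D_0$.

*Proof.* Let $\bar{\mathbb P}=\frac1M\sum_{r\ge1}\mathcal D_r^{n+s}$. Its density $\Pi$ with respect to $\mathcal D_0^{n+s}$ is $M^{-1}(1-\tau)^{-(n+s)}$ times the number of coordinates that vanish on all points.

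Under $\mathcal D_r$, coordinate $r$ contributes at most $(1-\tau)^{-w}/\eta\le e^{2\tau w}/\eta$ to $\Pi$. The remaining contribution has mean at most $1$. By Markov's inequality, $\bar{\mathbb P}(\Pi\le\Pi_0)\ge3/4$ for $\Pi_0=2e^{2\tau w}/\eta$.

Let $F=\{\hat\theta\le\tau/2\}$. If $\bar{\mathbb P}(F)\le1/2$, then under some $\mathcal D_r$ the event $F^c\cap\{L=0\}$ has probability at least $1/4$. Otherwise
$$\mathbb P_0(F)\ge\frac{\bar{\mathbb P}(F\cap\{\Pi\le\Pi_0\})}{\Pi_0}\ge\frac1{4\Pi_0}.$$
In each case, the error on the event in question is at least $\tau/2$. ∎

**Lemma C.2.** Let $\mathcal K=\{2,K\}$, $m=n/K$ and $t=n-m$, and let $\mathcal A$ be an ERM at every sample size. Under $\mathcal D_0$, we have $\mathcal E_2+\sigma_n^2\le2\tau/n$. Under $\mathcal D_r$ with $r\ge1$, we have $\mathcal E_K+\sigma_n^2\le7\eta\tau^2$.

*Proof.* Under $\mathcal D_0$ the risks are constant, and Jensen's inequality bounds $V_2$ by the variance of one fold, which is at most $2\tau/n$.

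Under $\mathcal D_r$, each of $L$, $L_1^{(K)}$ and $\tilde L^{(K)}$ is nonnegative with second moment at most $\eta\tau^2$. So $B_K+\sigma_n^2\le3\eta\tau^2$ and $V_K\le\mathbb E(\widehat L^{(K)})^2+\eta\tau^2$.

For $j\ne r$, let $X_j$ be the number of errors of $h_j$ on $S^n$ if they all lie in one fold, and let $X_j=0$ otherwise. Every fold hypothesis is consistent with its training set, so $n\widehat L^{(K)}\le\sum_{j\ne r}X_j$. The $X_j$ are independent, with
$$\mathbb EX_j=n\tau(1-\tau)^t,\qquad \mathbb EX_j^2\le K(m\tau+m^2\tau^2)(1-\tau)^t\le2n^2\tau^2(1-\tau)^t .$$
Hence $\mathbb E(\widehat L^{(K)})^2\le\eta^2\tau^2+2\eta\tau^2\le3\eta\tau^2$. ∎

### C.2. Choice of Parameters

**(A)** Take $t=n-n/K$, $\tau=1/(2w)$ and $\eta=1/(112\kappa)$. For small $c$, the condition on $\kappa$ ensures $\tau\ge1/n$.

In the first case of Lemma C.1, the MSE is at least $\tau^2/16=7\kappa\eta\tau^2\ge\kappa\Phi$. In the second, it is at least $\eta\tau^2/(32e)$. This is at least $2\kappa\tau/n\ge\kappa\Phi$ when $\kappa\le c\sqrt{n/w}$. Both bounds are also at least $c/(\kappa w^2)$.

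**(B)** Take $t=n-1$, so that $w=s+1$. Let $\tau=\log n/(8w)$ and $\eta=1/\log^2n$.

In the first case, the MSE is at least $\log^2n/(1024w^2)$, while $\Psi_n\le7\eta\tau^2+w^{-2}\le2w^{-2}$. In the second, it is at least $cn^{-3/4}$, while $\Psi_2\le2\tau/n+4\log^2n/n^2\le1/n$.

**(C)** Take $t=n$, $\tau=1/2$ and $\eta=n^{-1/2}$. Let $\mathcal A$ output $h_1$ on $n/2$ points, the constant $0$ on $3n/4$ points, and an empirical risk minimizer otherwise.

Under $\mathcal D_0$, we have $V_2+\beta_2+\sigma_n^2=1/(4n)$. Under $\mathcal D_r$, we have $V_4+\beta_4+\sigma_n^2\le\eta/2$. Lemma C.1 gives an MSE of at least $1/64$ under some $\mathcal D_r$, or at least $\eta/128$ under $\mathcal D_0$. Either case proves the claim. ∎
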